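# A Doubly Logarithmic Competitive Ratio for Dynamic 1D Partitioning with O(K) Subchains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chain of $N$ tasks must be kept balanced over $K$ processors while the task weights change arbitrarily. The weights of a step are seen before tasks are moved. The step costs its bottleneck load plus one unit for each task that changes processor. We give a randomized online algorithm that keeps $O(K)$ subchains in expectation, and compare it with any clairvoyant schedule that keeps at most $K$. On every input fixed in advance, its expected cost is $O(1)$ times the computation cost of that schedule, plus $O(\lg\lg N)$ times its migration cost, plus a term independent of the number of steps.

For $3\le K\le N^{1/3}$, we prove that the best competitive ratio in this model is $\Theta(\min\{K,\lg\lg N\})$, whereas deterministic algorithms with $O(K)$ subchains have ratio $\Omega(\min\{K,\lg N\})$. The algorithm extends to cubic meshes of fixed dimension, ordered along a Hilbert curve. There it competes with arbitrary mappings that obey a given bound on cut edges, at a factor $O(\lg K/\lg\lg K)$ on computation. We also show that the offline problem of choosing one contiguous partition for all steps has approximation threshold 2, unless P = NP.

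**Key Words:** one-dimensional partitioning; dynamic load balancing; task migration; competitive analysis; space-filling curves.

## 1 Introduction

We study one-dimensional (1D) decomposition of workloads that change over time. For a single workload, this is the chains-on-chains partitioning (CCP) problem: cut a chain of $N$ weighted tasks into $K$ consecutive parts so that the heaviest part is as light as possible. Bokhari [4] solved it in polynomial time, and Frederickson [11] and Nicol [19] gave much faster methods. Pınar and Aykanat [22] showed that in practice an optimal partition takes little more time to compute than a heuristic one.

Once partitions are cheap to compute, the remaining expense is moving the data. In view-dependent volume rendering, one of the applications in [22], each frame has new weights. Adopting an optimal partition for every frame may move most of the data for a negligible gain. Never repartitioning may lose a factor of $K$. A load balancer must therefore decide when and where to move tasks without knowing the later workloads. We ask how much this ignorance must cost. For arbitrary changes of the weights, we know of no earlier guarantee better than $O(K)$.

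We charge each step its bottleneck load plus the number of migrated tasks. The benchmark knows the future. At each step it may use any mapping with at most $K$ subchains, assigned to processors in any way, so it includes every sequence of CCP solutions. The online algorithm sees the current weights before it moves, and may use a constant factor more subchains. Its mapping table therefore still has $O(K)$ entries. We prove the following.

- A randomized algorithm with $O(K)$ subchains in expectation is $O(\lg\lg N)$-competitive against an oblivious adversary. Only the migration cost of the benchmark is multiplied by $\lg\lg N$. Its computation cost is multiplied by a constant (Corollary 6).
- For $3\le K\le N^{1/3}$, the optimal ratio is $\Theta(\min\{K,\lg\lg N\})$. This remains true if the online algorithm may use $2^{\sqrt{\lg N}}K$ subchains (Corollary 8).
- In the same range, deterministic algorithms with $O(K)$ subchains have ratio $\Omega(\min\{K,\lg N\})$ (Theorem A1).

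Partitioning in 1D relies on the ordering of the tasks, such as a Hilbert curve, to keep communication low. Our analysis gives this practice a worst-case guarantee. On a cubic mesh of fixed dimension whose side is a power of two, the algorithm uses only subchains of the Hilbert order. Yet it competes with all schedules that cut at most $m$ mesh edges per step, whatever the shapes of their parts. Given $m$, it cuts $O(m)$ edges in expectation, and its cost is bounded by $O(\lg K/\lg\lg K)$ times their computation plus $O(\lg\lg N)$ times their migration, up to an additive term (Theorem 5). All results are asymptotic, and the constants in our proofs are large.

Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 develops the algorithm, and Section 5 applies it to meshes and chains. Section 6 proves the matching lower bound. Appendix A treats deterministic algorithms, and Appendix B treats the offline problem without migration.

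## 2 Preliminaries

A *mapping* $f$ assigns each task to one of the processors $P_1,\dots,P_K$, where $K\ge2$ and $N\ge4$. A *cut* is a pair of adjacent tasks with different owners. The *subchains* of $f$ are the maximal runs of tasks with the same owner. For nonnegative weights $w$, the *bottleneck value* is $B(f,w)=\max_k w(f^{-1}(P_k))$.

The input is a sequence of weight vectors $w_1,\dots,w_T$. A *schedule* $\mathcal F=\langle f_1,\dots,f_T\rangle$ starts from a fixed contiguous partition $f_0$. Its cost is the sum of
$$\mathrm{Comp}(\mathcal F)=\sum_t B(f_t,w_t)\qquad\text{and}\qquad \mathrm{Mig}(\mathcal F)=\sum_t|\{p:f_t(p)\ne f_{t-1}(p)\}|.$$
Thus all tasks cost the same to move. Any common price of migration can be absorbed by scaling the weights.

Let OPT be the least cost of a schedule whose mappings have at most $K$ subchains each. An online algorithm chooses $f_t$ from $w_1,\dots,w_t$ and its own random bits. It is *$\gamma$-competitive* if, on every input fixed in advance, its expected cost is at most $\gamma\cdot\mathrm{OPT}$ plus a term depending only on $N$ and $K$.

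We treat chains and meshes together. Let $n=2^D$, and let the tasks be the $N=n^d$ points of the grid $[n]^d$, with the usual adjacency. A chain is the case $d=1$. Hidden constants may depend on $d$.

Repeated halving of all sides gives a tree of *boxes*. Its root is the whole mesh, and its leaves are the tasks. Every box is a subchain of the Hilbert order. A box $J$ of side $\ell(J)$ has $|J|=\ell(J)^d$ tasks. We put $\sigma(J)=\ell(J)^{d-1}$, so at most $2d\,\sigma(J)$ edges leave $J$.

## 3 Previous Work on Repartitioning

### 3.1 Repartitioning in Practice

Nicol and Saltz [20] studied when to remap under stochastic models of the load. Pilkington and Baden [21] repartitioned along space-filling curves, and Çatalyürek et al. [8] combined communication and migration in a hypergraph model. Range-sharding systems such as Slicer [1] balance load while limiting the number of ranges and the data moved. These works give no worst-case comparison with a clairvoyant schedule.

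### 3.2 Online Algorithms with Migration

Our problem is a metrical task system [5]. The general randomized bound, the squared logarithm of the number of states [6], is no better than $K$ here. Ganesan, Bawa, and Garcia-Molina [12] maintain balanced ranges with constant amortized movement per update, when the load of a range is the number of items stored in it. Online balanced graph partitioning [3, 23] has fixed task weights and changing communication requests. We have changing weights on a fixed graph.

We use the following theorem of Andrews, Goemans, and Zhang [2]. Suppose that jobs arrive and depart on identical machines, and that each job has a fixed weight and an arbitrary fixed reassignment cost. Then a deterministic online algorithm keeps the maximum load within a constant factor of the optimum for the jobs *currently* present. Its total reassignment cost is at most a constant times the sum of the reassignment costs of all jobs that have arrived.

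### 3.3 Related Techniques

Lemma 1 is a many-color, all-scales form of Gustin's boxing inequality [14]. Its proof uses the classical density estimate for perimeter minimizers [17]. Our fractional algorithm combines multiplicative updates for online covering [7] with rent collection as in file caching [24].

A ratio logarithmic in the number of scales appears in Meyerson's parking permit problem [18], and in the fractional algorithm of Fotakis and Koutris for sum-radii clustering [10]. The recursions in our lower bounds are adapted from Meyerson's.

## 4 Proposed Repartitioning Algorithm

The algorithm maintains a set $S$ of *selected* boxes, which always contains the root. The *cell* of $I\in S$ consists of the tasks whose smallest selected box is $I$. Each cell is kept on one processor.

Section 4.1 shows that boxes can imitate any schedule. Section 4.2 selects boxes fractionally, and Section 4.3 rounds the selection with a constant loss.

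### 4.1 Restricting the Shapes of the Parts

Stacking successive mappings gives a coloring of a grid with one more dimension. An edge with differently colored ends is then either a cut or a migration.

Let $\nu=d+1$ and $X=[n]^d\times[R]$, where $R$ is a positive multiple of $n$. A *cube* is an aligned dyadic cube of $X$ with side $2^j$, where $0\le j\le D$. It has the form $J\times\Delta$, where $J$ is a box and $\Delta$ is an interval of $\ell(J)$ rows. Put $c=4(40\nu)^\nu$.

LEMMA 1. *Let $X$ be colored so that $\Gamma$ edges have differently colored ends. Then there is a family $\mathcal Y$ of cubes with the following properties.*

*(a) $\sum_{J\times\Delta\in\mathcal Y}|J|\le c\,\Gamma$.*

*(b) In every cube $Q$, the points that lie in no member of $\mathcal Y$ smaller than $Q$ have at most $c$ colors.*

PROOF. For $G\subseteq X$, let $\partial G$ be the number of edges of $X$ with exactly one end in $G$. Fix a color class $F$ and put $F_0=F$. For $j=1,\dots,D$, let $F_j$ minimize $\partial G-2^{-j}|G|$ over all $G\subseteq F_{j-1}$. Comparison with $G=F_{j-1}$ gives $2^{-j}|F_{j-1}\setminus F_j|\le\partial F_{j-1}-\partial F_j$. Hence
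$$\sum_{j=1}^{D}2^{-j}|F_{j-1}\setminus F_j|\le\partial F.\tag{1}$$

Distances below are in the maximum norm. With $\kappa=(8\nu)^{-\nu}$, we claim:

$(\ast)$ Every $z\in F_j$ has at least $\kappa2^{j\nu}$ points of $F_j$ within distance $2^j$.

This is clear for $j=0$, so let $j\ge1$. Let $G_i$ be the set of points of $F_j$ within distance $i$ of $z$, and let $v_i=|G_i|$. Consider $0\le i<2^{j-1}$.

Since $2i+1<n$, every axis-parallel line of $X$ that meets $G_i$ contains an edge leaving $G_i$. The Loomis–Whitney inequality [16] states that the sizes of the $\nu$ coordinate projections of $G_i$ have product at least $v_i^{\nu-1}$. Therefore $\partial G_i\ge\nu v_i^{1-1/\nu}$.

Let $E_i$ be the number of edges between $G_i$ and $F_j\setminus G_i$. A point outside a ball has at most one neighbor in it, so $E_i\le v_{i+1}-v_i$. Moreover, $\partial(F_j\setminus G_i)=\partial F_j-\partial G_i+2E_i$. The minimality of $F_j$, together with $v_i\le2^{j\nu}$, now gives
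$$\nu v_i^{1-1/\nu}\le\partial G_i\le2E_i+2^{-j}v_i\le2(v_{i+1}-v_i)+v_i^{1-1/\nu}.$$
Thus $y_i=v_i^{1/\nu}\ge1$ satisfies
$$y_{i+1}\ge y_i\Bigl(1+\frac1{2y_i}\Bigr)^{1/\nu}\ge y_i+\frac1{4\nu}.$$
Applying this $2^{j-1}$ times proves $(\ast)$.

Call a cube $Q$ of side $2^j$ *near* $F$ if it is within distance $2^j$ of $F_j$. Let $Q^+$ be the set of points within distance $2^{j+1}$ of $Q$. By $(\ast)$, a near cube satisfies $|Q^+\cap F_j|\ge\kappa2^{j\nu}$. Let $\mathcal Y_F$ consist of the near cubes of side less than $n$ whose parents are not near. Let $\mathcal Y$ be the union of these families over all colors.

If $Q\in\mathcal Y_F$ has side $2^j$, then $Q^+$ misses $F_{j+1}$. It therefore contains at least $\kappa2^{j\nu}$ points of $F_j\setminus F_{j+1}$. Each point lies in $Q^+$ for at most $5^\nu$ cubes $Q$ of this side. By (1),
$$\sum_{J\times\Delta\in\mathcal Y_F}|J|\le\frac{5^\nu}{\kappa}\sum_{j<D}2^{-j}|F_j\setminus F_{j+1}|\le\frac c2\,\partial F.$$
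The values $\partial F$ sum to $2\Gamma$, which proves (a).

Now let $Q$ have side $2^j$, and let $z\in F\cap Q$ lie in no smaller member of $\mathcal Y$. The unit cube $\{z\}$ is near $F$. By induction, so are its ancestors up to and including $Q$. Hence $F$ occupies at least $\kappa2^{j\nu}$ of the at most $5^\nu2^{j\nu}$ points of $Q^+$. At most $5^\nu/\kappa\le c$ colors can do so, which proves (b). □

### 4.2 Fractional Selection of Boxes

Every box $J$ other than the root has a *mass* $x_J$, initially zero. A task $p\in I$ is *exposed in $I$* if
$$\sum_{J:\ p\in J\subsetneq I}x_J<1.$$
Let $L(I)$ be the current weight of the tasks exposed in $I$, and let $\Lambda=\max_IL(I)$. Rounding will produce cells of weight at most $\Lambda$.

Fig. 1 shows how one step is processed, given a cut budget $m\ge1$ and the constant $C=64c$. A *push* adds mass below the box with the largest exposed weight. A *tick* removes mass from all boxes. The procedure stops when the effort $u$ spent in this step has reached $\Lambda$.

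```
UPDATE (w)
  u ← 0;  η ← min{1, max_p w(p)};
  while u < Λ do
    I ← a box with L(I) = Λ;
    μ(p) ← w(p)/Λ if p is exposed in I, and 0 otherwise;
    for each box J strictly inside I do               (one push)
      x_J ← x_J + η (x_J + 1/D) μ(J)/|J|;
    u ← u + η;
    while Σ_J σ(J) x_J > Cm do                        (one tick)
      x_J ← (1 − 1/(2ℓ(J))) x_J  for all J;
```

Figure 1: Fractional update for one step. The values $L$ and $\Lambda$ always refer to the current masses.

Let $\Lambda_t$ be the value of $\Lambda$ at the end of step $t$. Let $U$ be the sum of the sizes $\eta$ of all pushes, and let $Z$ be the number of ticks. The stopping rule gives $\sum_t\Lambda_t\le U$, and every step ends with $\sum_J\sigma(J)x_J\le Cm$.

LEMMA 2. *All masses stay in $[0,3]$. The sum of $|J|\,|x_J^{\rm new}-x_J^{\rm old}|$ over all changes is at most $4U$, and $Z\le4U/(Cm)$.*

PROOF. A mass grows only if its box contains an exposed task. It is then below 1 before the push, and at most 3 after it.

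Let $V=\sum_J|J|x_J$. A push increases $V$ by
$$\eta\sum_p\mu(p)\sum_{J:\ p\in J\subsetneq I}(x_J+1/D)\le2\eta,$$
because $\mu$ is a probability distribution on exposed tasks. The total increase of $V$ is thus at most $2U$, and so is the total decrease. Each tick decreases $V$ by $\frac12\sum_J\sigma(J)x_J>Cm/2$. □

Put $\rho=\lceil\ln(3D+1)\rceil$, so that $\rho=O(\lg\lg N)$.

LEMMA 3. *If every mapping $f_1,\dots,f_T$ of a schedule $\mathcal F$ has at most $m$ cuts, then*
$$U\le6c\,\mathrm{Comp}(\mathcal F)+32c\rho\,\mathrm{Mig}(\mathcal F)+16c\rho mn.$$

PROOF. Write $B_t=B(f_t,w_t)$ and $M=\mathrm{Mig}(\mathcal F)$. Divide the execution into *rows*, starting a new row after every $\rho$ ticks. Let $t(i)$ be the step during which row $i$ starts, with $t(1)=1$. Color row $i$ by the mapping $f_{t(i)}$, and repeat the last row until the number $R$ of rows is a multiple of $n$. Then $R\le Z/\rho+n$, so this coloring has
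$$\Gamma\le m(Z/\rho+n)+M.$$

Take $\mathcal Y$ from Lemma 1. Add the unit cube $(p,i)$ whenever the owner of $p$ under $\mathcal F$ is not constant over the steps that overlap row $i$. This adds at most $M$ cubes.

Call a push in step $t$ *light* if it starts with $\Lambda\le2cB_t$, and *heavy* otherwise. A light push starts with $u<2cB_t$, and $\eta\le B_t$. The light pushes of step $t$ therefore have total size at most $3cB_t$.

Consider a heavy push below box $I$, in step $t$ and row $i$. The box $I$ is not a leaf, since no task weighs more than $B_t$. Apply Lemma 1(b) to the cube $I\times\Delta$ with $i\in\Delta$. Consider the tasks $p\in I$ for which $(p,i)$ lies in no smaller member of the enlarged family $\mathcal Y$. Under $f_t$ they have at most $c$ owners, so they weigh at most $cB_t<\Lambda/2$. Consequently,
$$\sum_{J\times\Delta\in\mathcal Y:\ i\in\Delta,\ J\subsetneq I}\mu(J)\ge\tfrac12.\tag{2}$$

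Now fix $J\times\Delta\in\mathcal Y$ and follow the quantity $\ln(x_J+1/D)$. It stays in an interval of length at most $\rho$. A tick lowers it by at most $1/\ell(J)$, and the rows of $\Delta$ contain at most $\rho\,\ell(J)$ ticks. Its total increase during these rows is therefore at most $2\rho$. A push with $J\subsetneq I$ raises it by at least $\eta\mu(J)/(2|J|)$. So the values $\eta\mu(J)$ of such pushes in these rows sum to at most $4\rho|J|$.

Multiply (2) by $\eta$ and sum over the heavy pushes. Their total size is at most
$$8\rho(c\Gamma+M)\le8cmZ+8c\rho mn+16c\rho M.$$
By Lemma 2, $8cmZ\le32cU/C=U/2$. Adding the light pushes and solving for $U$ completes the proof. □

### 4.3 Rounding with Few Migrations

A single overloaded cell determines the bottleneck. Hence *every* downward path of mass at least 1 must contain a selected box, which independent rounding does not ensure. Rounding cumulative masses against one random offset does ensure it, but a small change of one mass then disturbs all lower levels. We let the selection probability rise smoothly with the mass accumulated since the last selection.

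Put $\psi(a)=(\max\{0,1-a\})^2$ for $a\ge0$, and define
$$q(a,x)=1-\psi\Bigl(\frac{x}{1-a}\Bigr)\qquad(0\le a<1).$$
The function $\psi$ is 2-Lipschitz. The function $q$ is nondecreasing in both arguments, and
$$q(a,x)\ge\min\{x,1\},\qquad\psi(a)\bigl(1-q(a,x)\bigr)=\psi(a+x).\tag{3}$$

Each box receives an independent uniform coin $\xi_J\in(0,1)$, drawn once for the whole run. Fig. 2 defines the set $S(x)$. A box with $a+x_J\ge1$ is always selected, so $a<1$ throughout.

```
SELECT (x)
  S ← {root};
  for each other box J, from the top down, do
    a ← total mass of the boxes strictly between J
        and its lowest ancestor in S;
    if ξ_J ≤ q(a, x_J) then add J to S;
  return S;
```

Figure 2: Rounding the masses.

LEMMA 4. *Let $x$ and $x'$ have entries in $[0,3]$.*

*(a) Every task in the cell of $I\in S(x)$ is exposed in $I$.*

*(b) $\Pr[J\in S(x)]\le2e^2x_J$ for every box $J$ other than the root.*

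*(c) $\mathbb E\sum_{J\in S(x)\triangle S(x')}|J|=O\bigl(\sum_J|J|\,|x_J-x'_J|\bigr)$.*

PROOF. Part (a) is trivial if $I$ is a leaf. Otherwise the leaf $J$ of the task is unselected, so $a+x_J<1$, which says that the task is exposed in $I$.

Fix a downward path, and suppose that a box $A$ on it is selected. Let $J$ be a lower box on the path, and let $a$ be the mass strictly between them. By (3), no box between them is selected with probability $\psi(a)$. The next selected box is $J$ with probability $\psi(a)-\psi(a+x_J)\le2x_J$. This has the following consequence.

$(\dagger)$ Let $J_0,\dots,J_s$ be consecutive on the path, with $x_{J_1}+\dots+x_{J_s}\le1$. Given any coins above $J_0$, the expected number of selected boxes among them is at most $e^2$.

Indeed, condition on the first selected box, and sum over the possible initial sequences of later selections. The sum is at most $\prod_{i\ge1}(1+2x_{J_i})\le e^2$.

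To prove (b), sum the bound $2x_J$ over the possible lowest selected ancestors $A$ of $J$. The mass between $A$ and $J$ must be below 1, so $(\dagger)$ applies to these ancestors.

For (c), the triangle inequality lets us assume that $x'$ differs from $x$ only in that $x'_I=x_I+\delta$. Only boxes inside $I$, including $I$, can be affected. It suffices to show that the path to any task of $I$ has $O(\delta)$ differences in expectation.

*The first difference.* Suppose that the first difference on the path is at $J$. Let $A$ be the lowest selected box above $J$. Then $A$ is strictly above $I$, since otherwise both runs would test $J$ against the same threshold.

Condition on the selection of $A$. Let $a$ and $a'$ be the masses between $A$ and $J$ under $x$ and $x'$. By monotonicity of $q$, the probability of no selection between them and a difference at $J$ is
$$\psi(a')\bigl(q(a',x'_J)-q(a,x_J)\bigr),$$
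where we may assume $a'<1$. For $J=I$, this equals $\psi(a+x_I)-\psi(a+x_I+\delta)\le2\delta$. For $J$ below $I$, we have $a'=a+\delta$, and it is at most
$$(1-a')^2\cdot2x_J\Bigl(\frac1{1-a'}-\frac1{1-a}\Bigr)\le2x_J\delta.$$
The boxes $J$ with $a'<1$ have total mass at most $1+3$. The sum over $J$ is thus at most $10\delta$. Summing over $A$ with $(\dagger)$, a difference occurs with probability at most $10e^2\delta$.

*Later differences.* Condition on the coins down to the first difference. By (3), a lower box with $\xi_J\le x_J$ is selected in both runs, and the runs agree from there on.

Split the rest of the path into consecutive minimal stretches of mass at least 1, where the last stretch may be lighter. The first $i$ full stretches contain no box with $\xi_J\le x_J$ with probability at most $e^{-i}$. Given the coins above it, each stretch has at most $e^2+1$ expected selections per run, by $(\dagger)$. The expected number of later differences is therefore at most $2(e^2+1)\sum_{i\ge0}e^{-i}=O(1)$. □

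## 5 Load Balancing Applications

### 5.1 Meshes Ordered by a Space-Filling Curve

It remains to assign the cells to processors. Put
$$\alpha=\min\Bigl\{1+\frac mK,\ \frac{\lg(4K)}{\lg\lg(4K)}\Bigr\}.$$

THEOREM 5. *Fix $d$, and consider the mesh $[n]^d$ with $n$ a power of two. For each given $m\ge1$, there is a randomized online algorithm with the following properties on every input fixed in advance.*

*(a) At every step, its mapping has $O(m)$ cuts and $O(m)$ subchains of the Hilbert order, in expectation.*

*(b) For every schedule $\mathcal F$ whose mappings have at most $m$ cuts each, its expected cost is*
$$O\bigl(\alpha\,\mathrm{Comp}(\mathcal F)+\lg\lg N\cdot\mathrm{Mig}(\mathcal F)+N+mn\lg\lg N\bigr).$$

PROOF. In step $t$, run UPDATE$(\alpha w_t)$ and let $S_t$ be the result of SELECT. The masses, $\Lambda_t$, and $U$ do not depend on the coins. Lemma 3, applied to the scaled weights, shows that $U$ is within the bound of (b). By Lemma 4(a), each cell has $w_t$-weight at most $\Lambda_t/\alpha$.

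An edge between two cells leaves a selected box other than the root. The same holds for two tasks in different cells that are consecutive in the Hilbert order. By Lemma 4(b), the expected sum of $\sigma(J)$ over these boxes is at most $2e^2Cm$. This proves (a), and also gives $\mathbb E|S_t|=O(m)$.

By Lemmas 2 and 4(c), the expected sum of $|J|$ over all entries into and exits from the selected set is $O(U)$. After the first step, a task changes owner only if a box containing it enters, exits, or is reassigned.

Suppose that $\alpha=1+m/K$. Treat each stay of a box $J$ in the selected set as a job of unit weight and reassignment cost $|J|$. Apply the theorem of [2] stated in Section 3.2. The expected migration cost is $O(U+N)$. Each processor holds $O(1+|S_t|/K)$ cells, so the expected bottleneck value is $O(\Lambda_t)$.

Otherwise, give each box a permanent processor, chosen uniformly and independently of everything else. The expected migration cost is again $O(U+N)$. Let $\lambda=\max\{\Lambda_t/\alpha,\,B(f_t,w_t)\}$, where $f_t$ is the mapping of $\mathcal F$. Each cell weighs at most $\lambda$, and together they weigh at most $K\lambda$. The Chernoff bound and a union bound over the processors give an expected bottleneck value of $O(\alpha\lambda)$.

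In both cases, $\sum_t\Lambda_t\le U$ completes the proof. □

Apart from the assignment of cells, each step takes a number of arithmetic operations polynomial in $N$, $K$, and the total weight of that step. We have not optimized this running time.

### 5.2 Chains

COROLLARY 6. *On a chain of $N$ tasks, a randomized online algorithm keeps $O(K)$ subchains in expectation at every step. On every input fixed in advance, and for every schedule $\mathcal F$ with at most $K$ subchains per mapping, its expected cost is*
$$O\bigl(\mathrm{Comp}(\mathcal F)+\lg\lg N\cdot\mathrm{Mig}(\mathcal F)+KN\lg\lg N\bigr).$$

PROOF. Append tasks of weight zero until the length is a power of two. Extend $\mathcal F$ by keeping these tasks on $P_1$. Its mappings then have at most $K$ cuts. Apply Theorem 5 with $d=1$ and $m=K$, so that $\alpha\le2$. □

In particular, the algorithm has a constant ratio against the best fixed partition chosen in hindsight.

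## 6 A Matching Lower Bound

Let $k=\lfloor(K-1)/2\rfloor$, so that $2k+1\le K\le4k$ for $K\ge3$. Fix integers $a$ and $h$, and put $b=2a$.

A *zone* of height 0 is a single task. A zone of height $j\ge1$ consists of $a$ consecutive *blocks*. Each block consists of a zone of height $j-1$, its *core*, followed by $b^{j-1}$ further tasks, its *guard*. A zone of height $j$ thus has $b^j$ tasks, and all guards are pairwise disjoint. A *site* consists of $k$ adjacent zones of height $h$, called its *copies*.

The input is a sequence of phases, each played on one site. The *home* processor of a phase is the one that, in the online mapping, owns the first task of the site when the phase starts. A task is *foreign* while it has another owner. Guards never receive weight. Their role is that a core can be kept foreign only by spending a cut on its block or by moving its guard too.

THEOREM 7. *Let $3\le K\le N^{1/3}$, and let $r$ be an integer with $1\le r\le2^{\sqrt{\lg N}}$. A randomized online algorithm that keeps at most $rK$ subchains in expectation at every step has competitive ratio $\Omega(\min\{K,\lg\lg N\})$.*

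PROOF. Take $h=\lfloor(\lg N)^{1/3}\rfloor$ and $a=16rh$. For large $N$, the chain has room for $4rK$ disjoint sites. A phase picks a site uniformly and makes the following call of height $h$, with the same random choices in all $k$ copies.

- A call of height 0 is one step. Its $k$ tasks, one per copy, have weight 1, and all other tasks have weight 0.
- A call of height $j\ge1$ picks one of its $a$ blocks uniformly and calls the core. It then returns with probability $1/b$, and otherwise repeats.

In expectation, a call of height $j$ lasts $b^j$ steps, and a phase contains $b^{h-j}$ such calls.

*Online cost.* A *request* is a pair consisting of a step and a copy. A phase has $kb^h$ requests in expectation. Call a call *clean* in a copy if its zone there has no foreign task when the call starts. Given the past of the input, the online mapping has at most $rK$ cuts in expectation, and it is independent of the future random choices. Every request is of at least one of four types.

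1. The site contains a cut when the phase starts. This has probability at most $1/4$, so these requests number at most $kb^h/4$ in expectation.

2. The call of height 0 is clean. The requested task then either migrates in this step or adds 1 to the load of the home processor. The number of these requests is at most the cost of the phase.

3. One of the enclosing calls picked a block that contained a cut in this copy. At each pick, this happens in at most $rK/a$ copies in expectation. These requests number at most $\sum_{j=1}^hb^{h-j+1}(rK/a)\,b^{j-1}\le kb^h/4$ in expectation.

4. An enclosing clean call picked a block that was entirely foreign in this copy.

To see that the list is complete, suppose that types 1 and 2 do not apply. Then the top call is clean and the bottom call is not. So some clean call picked a block with a foreign task. That block either contained a cut or was entirely foreign.

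A pick of type 4 at height $j$ produces $b^{j-1}$ requests in expectation. All $b^{j-1}$ tasks of its guard have migrated since the clean call began. Charge one unit to such a migration of each of them. A migration is charged only by later picks of the same block within the same call. The expected number of those picks is at most $(b-1)/a<2$. The expected number of requests of type 4 is therefore at most twice the expected cost.

Types 2 and 4 together account for at least $kb^h/2$ requests in expectation. So the expected online cost of a phase is at least $kb^h/6$.

*Offline cost.* Keep tasks on $P_1$ by default. To *buy* a call of height $j$, move its $k$ zones to $P_2,\dots,P_{k+1}$ for the duration of the call. This costs at most $2kb^j$ migrations and uses at most $2k+1\le K$ subchains. Every step of a bought call has bottleneck value 1.

Let $G$ be geometric on $\{1,2,\dots\}$ with mean $b$. Define $o_0=1$ and $o_j=\mathbb E\min\{1,Go_{j-1}/b\}$. Always buy a call of height 0. Buy a call of height $j\ge1$ with $G$ subcalls if $Go_{j-1}>b$, and otherwise treat its subcalls recursively. By induction, the expected migration cost of a call of height $j$ is at most $2kb^jo_j$.

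Write $o=o_{j-1}\le1$. Since $1-1/b\ge4^{-1/b}$,
$$o_j\le\frac ob\,\mathbb E\min\{\lceil b/o\rceil,G\}=o\bigl(1-(1-1/b)^{\lceil b/o\rceil}\bigr)\le o\,(1-16^{-1/o}).$$
If $o_h\ge8/\lg h$, every one of these $h$ factors is at most $1-h^{-1/2}$. This would give $o_h\le e^{-\sqrt h}<8/\lg h$, a contradiction. The expected offline cost of a phase is therefore at most $b^h(1+16k/\lg h)$.

The ratio of the two expected costs is $\Omega(\min\{k,\lg h\})$. Repeating the phases makes all additive terms negligible. □

COROLLARY 8. *There is a constant $r_0$ with the following property. Let $3\le K\le N^{1/3}$, and let $r$ be an integer with $r_0\le r\le2^{\sqrt{\lg N}}$. Among randomized algorithms with at most $rK$ subchains in expectation, the best competitive ratio is $\Theta(\min\{K,\lg\lg N\})$.*

PROOF. Never migrating is $K$-competitive, because every bottleneck value is at least $1/K$ of the total weight. Combine this with Corollary 6 and Theorem 7. □

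## 7 Conclusion

We determined, up to constants and for $3\le K\le N^{1/3}$, the cost of balancing a chain online with $O(K)$ subchains in expectation. The main idea was to view the cuts and migrations of a schedule as one boundary in space and time. Dyadic cubes can then replace parts of any shape. Each task lies in only $O(\lg N)$ boxes, and choosing among them costs the logarithm of that number.

Our results leave several cases open. The bound on the number of subchains holds only in expectation, and all tasks have the same migration cost. The upper bound does not apply to algorithms restricted to one subchain per processor. The lower bounds use a benchmark in which one processor holds several subchains, so a smaller ratio may be possible against sequences of CCP solutions alone.

## Appendix A
## Deterministic Algorithms

THEOREM A1. *For $K$ and $r$ as in Theorem 7, a deterministic online algorithm with at most $rK$ subchains has competitive ratio $\Omega(\min\{K,\lg N/\lg(2r)\})$.*

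PROOF. Use the layout of Section 6 with $a=32r$ and $rK$ sites. Let $h$ be the largest even integer for which it fits, so $h=\Theta(\lg N/\lg(2r))$. Play each phase on a site that contains no cut.

Each copy now runs its own calls. A call of height 0 takes one step. A call of height $j\ge1$ repeatedly picks a block with no foreign task and calls its core. It returns when no such block exists, or after $hb$ subcalls. Thus every call is clean.

Before each step, suspend the copies that contain more than $a/2$ cuts. There are fewer than $2rK/a\le k/4$ of them. Advance every other unfinished copy to its next call of height 0, or to its end. End the phase if at least $k/2$ copies have finished. Otherwise give weight 1 to the more than $k/4$ tasks just reached. Each of them migrates or loads the home processor. So a phase of online cost $A$ has at most $4A/k$ steps.

Give each completed call a *charge* and a *price*, both equal to 1 at height 0. At height $j\ge1$, the charge is the sum of the charges of the subcalls, plus the number of migrations of its own blocks' guard tasks during the call. The price is the smaller of $b^j$ and the sum of the prices of the subcalls. The charges of non-nested calls sum to at most $A$. By buying calls within a copy, the offline schedule serves a call with migration cost at most twice its price.

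We claim that at height $j$, the charge is at least $b^j/4$ and at least $j/4$ times the price. If the call made $hb$ subcalls, induction gives a charge of at least $hb^j/4$, which suffices. Otherwise, at least $a/2$ of its blocks were uncut, and hence entirely foreign, when it returned. Their guards contribute at least $b^j/4$, and induction again gives both bounds.

At the end of the phase, the steps of each copy are covered by non-nested completed calls of height at least $h/2$ and at most one incomplete call of height $h/2$. Buy the latter. The offline cost is at most
$$16A/h+2kb^{h/2}+4A/k.$$
The finished copies give $A\ge kb^h/8$, so this is $O(A/\min\{h,K\})$. Repeating the phases removes the additive terms. □

## Appendix B
## Partitioning without Migration

Suppose that all workloads are known, and that one partition $f$ into at most $K$ consecutive parts, one per processor, must serve them all. The objective is $\sum_tB(f,w_t)$. This models a computation with several synchronization points, a situation raised in Appendix A of [22].

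It is the multistage linear array assignment problem of Kincaid, Nicol, Shier, and Richards [15]. They solved the case of two stages, proved the general case NP-hard, and analyzed heuristics. The rounding below is of the kind used for rectilinear partitioning in [13].

THEOREM B1. *The multistage problem has a polynomial-time 2-approximation. When $K$ and $T$ are part of the input, approximation within $2-\epsilon$ is NP-hard for every fixed $\epsilon>0$.*

PROOF. Give each gap between tasks a variable $y_i\ge0$, with $\sum_iy_i\le K-1$. For an interval $I$ of tasks, let $y(I)$ be the sum over its interior gaps. Minimize $\sum_tB_t$ subject to
$$B_t\ge w_t(I)\,(1-y(I)/2)\qquad\text{for all }t\text{ and }I.$$
Every partition, with its bottleneck values, satisfies these constraints. Given an optimal solution, cut gap $i$ if $(\sum_{j<i}y_j,\ \sum_{j\le i}y_j]$ contains an integer. This makes at most $K-1$ cuts. Every part $I$ has $y(I)<1$, and hence $w_t(I)\le2B_t$.

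For hardness, we use the following consequence of [9]. For each $\delta>0$ there is a $q\ge3$ such that, for $q$-uniform hypergraphs with vertex weights $\omega$ summing to 1, it is NP-hard to distinguish whether the lightest vertex cover weighs at most $\delta$ or at least $1-\delta$. By taking disjoint copies, we may assume that any $2q$ vertices weigh at most $\delta$.

For each hyperedge $(v_1,\dots,v_q)$, create the consecutive tasks
$$m_1,r_1,\ l_2,m_2,r_2,\ \dots,\ l_q,m_q,$$
and write $l_1=m_1$ and $r_q=m_q$. Concatenate these groups, and let $K$ be the number of $m$-tasks. There is one stage for each vertex $v$. In a group with $v=v_j$, this stage puts weight $\omega(v)$ on $l_j$ and $r_j$. In every other group, it puts weight $\omega(v)$ on each $m_i$. All remaining weights are zero.

Suppose that a cover weighs at most $\delta$. Cut between groups. In each group choose a $v_j$ in the cover, and cut just after $m_i$ for $i<j$ and just before $m_i$ for $i>j$. This gives $K$ parts. Stage $v$ costs at most $2\omega(v)$ if $v$ is in the cover, and $\omega(v)$ otherwise. The total is at most $1+\delta$.

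Suppose instead that every cover weighs at least $1-\delta$. If two $m$-tasks share a part, all but at most $2q$ stages cost at least $2\omega(v)$, for a total of at least $2-2\delta$. Otherwise, each group contains exactly $q-1$ cuts, so one of its $q$ disjoint intervals $[l_j,r_j]$ is uncut. The vertices whose stages cost at least $2\omega(v)$ then form a cover. Every stage costs at least $\omega(v)$, so the total is at least $2-\delta$. Taking $\delta$ small completes the proof. □
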